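# A Sharp Threshold for the Posterior of Variational Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transfer builds a kernel density prior from solved reinforcement learning tasks. It then explores a new task by sampling value functions from a mixture of $K$ Gaussians, fitted through a closed-form bound on the Kullback–Leibler divergence. The prior is known to be consistent, even when the task distribution drifts. We ask whether the fitted posterior is. The answer is governed by $K\sigma^d$, where $\sigma$ is the spatial bandwidth and $d$ is the intrinsic dimension of the task family. If this quantity diverges, the Gibbs posterior is recovered. If it vanishes, the mixture collapses onto the modes. In between, the limit is a distorted posterior that is exactly zero wherever the true one is below a cutoff. We identify this limit in every dimension, explicitly for $d\le2$. The threshold comes from the bound: for full-dimensional families, the exact objective needs only polylogarithmically many components in $1/\sigma$. Finally, the same threshold separates sublinear from linear regret in a two-action problem.

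## 1 Introduction

Transfer learning reduces the experience that a reinforcement learning (RL) agent needs by reusing tasks it has already solved [18]. Bayesian approaches summarize those tasks in a prior, over models [20] or over value functions [12]. The posterior then records which solutions remain plausible, and sampling from it drives exploration.

Tirinzoni et al. [19] made this approach practical for parametrized value functions. Their prior places one Gaussian on each source solution, and their posterior is a mixture of $K$ Gaussians. The Kullback–Leibler (KL) divergence between two mixtures has no closed form, so they replace it by the upper bound of Hershey and Olsen [10]. Canonaco et al. [4] extended the method to drifting task distributions. They treat the prior as a time-variant kernel density estimator [9] and prove that it is consistent as the bandwidths shrink. They accept a slower convergence rate in order to keep the closed-form bound available.

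The agent, however, acts on the fitted posterior, and consistency of the prior does not settle what that posterior converges to. In this paper we determine the limit. Shrinking the bandwidth improves the prior but loosens the bound, and only a growing number of components can compensate. Section 3 gives the exact threshold and the limits at and below it. Section 4 derives the consequence for regret, and Section 6 computes the critical limit.

## 2 Preliminaries

We recall the prior of [4] in Section 2.1 and the objective optimized in [4, 19] in Section 2.2.

### 2.1 Time-Variant Prior

Action-value functions $Q_\theta$ are indexed by $\theta\in\mathbb R^p$. At each time $t_j=j/n$, $j\le n$, a source task is solved and yields weights $\theta_j$. The target task arrives at time $1$. With a temporal kernel $K_T$, a temporal bandwidth $\lambda$ and a spatial bandwidth matrix $\sigma^2I$, the normalized prior is
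$$
\hat p_n=\sum_{j=1}^n c_j\,\mathcal N(\theta_j,\sigma^2I),\qquad c_j\propto K_T\Big(\frac{1-t_j}{\lambda}\Big),\qquad \sum_jc_j=1 .
$$
We write $\nu_n=\sum_jc_j\delta_{\theta_j}$ for the weighted source measure.

### 2.2 Variational Transfer with the Closed-Form Bound

Let $\ell(\theta)$ be the sum of the squared temporal difference errors on the target data, divided by a temperature $\psi>0$. The Gibbs posterior is $\hat g_n=e^{-\ell}\hat p_n/\hat Z_n$. Up to a positive factor and an additive constant, the negative evidence lower bound (ELBO) is
$$
\mathcal L_n(q)=\mathbb E_q[\ell]+\mathrm{KL}(q\|\hat p_n)=\mathrm{KL}(q\|\hat g_n)-\log\hat Z_n. \tag{1}
$$
For $q=\frac1K\sum_{k=1}^K\mathcal N(\mu_k,\Sigma_k)$, the Hershey–Olsen bound [10] is
$$
\mathrm{KL}(q\|\hat p_n)\le U_n:=\min_{\chi^{(1)},\chi^{(2)}}\sum_{k,j}\chi^{(2)}_{kj}\Big[\log\frac{\chi^{(2)}_{kj}}{\chi^{(1)}_{kj}}+\mathrm{KL}\big(\mathcal N(\mu_k,\Sigma_k)\,\|\,\mathcal N(\theta_j,\sigma^2I)\big)\Big]. \tag{2}
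$$
The minimum is over nonnegative arrays with $\sum_k\chi^{(1)}_{kj}=c_j$ and $\sum_j\chi^{(2)}_{kj}=1/K$. The update equations in [4, Appendix B] are the two partial minimizations of this convex problem.

Variational transfer optimizes $J_n=\mathbb E_q[\ell]+U_n$ and acts greedily with respect to weights sampled from the result. Throughout, $q_n$ is any global minimizer of $J_n$ over the means and the positive definite covariances. One exists by Lemma A.1.

## 3 The Limit of the Variational Posterior

We let $n\to\infty$, with $\sigma$, $\lambda$ and $K$ depending on $n$, under the following assumptions.

**Assumption 3.1 (Source tasks).** Let $\Theta\subseteq\mathbb R^p$ be an embedded $C^1$ submanifold without boundary, of dimension $1\le d\le p$, with volume measure $\mathrm{vol}$. For each $n$ the $\theta_j$ are independent, and $\theta_j$ has density $f(\cdot,t_j)$ with respect to $\mathrm{vol}$. The function $f$ is continuous on $\Theta\times[0,1]$ and vanishes outside $S\times[0,1]$ for a compact set $S\subseteq\Theta$.

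**Assumption 3.2 (Kernel and bandwidths).** The kernel $K_T$ is nonnegative, bounded, supported in $[-1,1]$, and continuous and positive at $0$. Moreover, $\sigma\to0$, $\lambda\to0$ and $n\lambda\sigma^d/\log n\to\infty$.

**Assumption 3.3 (Loss).** The loss $\ell$ does not depend on $n$. It is continuous, bounded below and of at most polynomial growth.

From now on $f$ means $f(\cdot,1)$, and $\nu=f\,\mathrm{vol}$. An agent that knew the task distribution would use the posterior density
$$
g=e^{-\ell}f/Z,\qquad Z=\int e^{-\ell}\,d\nu .
$$
We extend $f$ and $g$ by zero outside $\Theta$. The critical limit involves a function that depends only on $d$.

**Definition 3.4 (Pressure).** Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. For $a\in\mathbb R$, set
$$
P_d(a)=\lim_{L\to\infty}L^{-d}\sup\sum_i\Big(a+\log\int_{[0,L]^d}\phi(y-x_i)\,w_i(y)\,dy\Big).
$$
The supremum is over finite, possibly empty, families of points $x_i\in\mathbb R^d$ and measurable functions $w_i\ge0$ with $\sum_iw_i\le1$.

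The limit exists and is convex in $a$ (Appendix B). We write $\partial P_d$ for its subdifferential and set $\partial P_d(-\infty)=\{0\}$.

**Theorem 3.5 (Limit of the variational posterior).** *Assume 3.1–3.3. With probability one, for every choice of $K$ and of the minimizers, the sequence $(q_n)$ is tight and the following statements hold, also along subsequences.*

*(i) If $K\sigma^d\to\infty$, then $\mathrm{KL}(q_n\|\hat g_n)\to0$ and $q_n$ converges weakly to $g\,\mathrm{vol}$.*

*(ii) If $K\sigma^d\to\kappa\in(0,\infty)$, there is a deterministic $\tau>0$ such that every weak limit point of $(q_n)$ has a density $\rho$ with respect to $\mathrm{vol}$ satisfying*
$$
\kappa\,\rho(\theta)\in\partial P_d\Big(\log\frac{g(\theta)}{\tau}\Big)\quad\text{almost everywhere}. \tag{3}
$$
*In particular, $\rho=0$ on $\{g\le\tau\}$ and $\rho>0$ on $\{g>\tau\}$. If $d\le2$, or if the positive level sets of $g$ are null, then (3) determines $\rho$ and $q_n$ converges.*

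*(iii) If $K\sigma^d\to0$, every weak limit point of $(q_n)$ is carried by the set of maximizers of $g$.*

The proof is in Appendix C. Part (iii) covers every fixed $K$. With a fixed number of components and a consistent prior, the method therefore tends to maximum a posteriori estimation, however diffuse the true posterior is.

**Corollary 3.6 (Sharp threshold).** *Suppose also that $\Theta$ is connected and that $f$ vanishes somewhere on it, as happens when $\Theta=\mathbb R^p$. Then, with probability one, $q_n\to g\,\mathrm{vol}$ weakly if and only if $K\sigma^d\to\infty$.*

*Proof.* Sufficiency is part (i). If $K\sigma^d\not\to\infty$, some subsequence falls under (ii) or (iii), and its limit points give no mass to $\{0<g<t\}$ for some $t>0$. By connectedness this set is nonempty. It is also open in $\Theta$, so $g\,\mathrm{vol}$ gives it positive mass. ∎

The variational family itself is not responsible for this failure.

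**Theorem 3.7 (The exact ELBO).** *Assume 3.1–3.3 with $d=p$, and let $K/(\log(1/\sigma))^{p/2}\to\infty$. Then, with probability one, $\inf_q\mathrm{KL}(q\|\hat g_n)\to0$, where $q$ ranges over equal-weight mixtures of $K$ Gaussians.*

The proof is in Appendix D. By (1), mixtures that asymptotically minimize the exact objective are then consistent. For a comparison, the error bound of [4, Theorem 3.6] is optimized by $\sigma\approx n^{-1/(p+6)}$, up to logarithmic factors. With this bandwidth, $K\gg(\log n)^{p/2}$ components suffice for the exact ELBO. The closed-form bound needs about $n^{p/(p+6)}$.

We close the section with a comment on the assumptions. For $d=p$, the bandwidth condition follows from the one in [4]. Compact support corresponds to the bounded weights of the finite-sample analysis there. The case $d<p$ models tasks described by a few physical parameters, such as a door position, whose solutions have no density on $\mathbb R^p$. Assumption 3.3 holds for linear value functions and for ReLU networks, with either the max or the mellowmax operator.

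## 4 Regret Analysis

The finite-sample bounds of [4, 19] assume data drawn from a fixed distribution, so they do not test exploration. We test it in the following one-step problem.

Action $0$ pays $0$, and action $1$ pays $Y\in\{-1,1\}$ with mean $\theta$. Equivalently, action $1$ leads at random to one of two terminal states of known value. Thus $Q_\theta(a)=a\theta$, $p=d=1$, $\Theta=\mathbb R$ and $S=[-1,1]$. We assume $f>0$ on $(-1,1)$. Action $0$ produces no temporal difference error, so after $m$ plays of action $1$,
$$
\ell(\theta)=\psi^{-1}\sum_{i\le m}(Y_i-\theta)^2 .
$$

In each episode the agent draws $\theta$ from the current $q_n$ and plays action $1$ if and only if $\theta>0$. The target parameter $\theta^*$ has density $f$ and is independent of the sources. Let $\mathrm{Reg}_n(T)$ be the expected regret over $T$ episodes, given the sources. Let $\mathrm{Reg}_\infty(T)$ be the expected regret of the agent that samples from $g$.

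**Theorem 4.1 (Regret).** *Assume 3.1 and 3.2 in this problem. With probability one, the following statements hold, also along subsequences.*

*(i) If $K\sigma\to\infty$, then $\mathrm{Reg}_n(T)\to\mathrm{Reg}_\infty(T)$ for every $T$. Moreover, $\mathrm{Reg}_\infty(T)=o(T)$.*

*(ii) There are $c,C>0$, depending only on $f$ and $\psi$, such that if $\limsup K\sigma\le\kappa<\infty$, then for all large $n$,*
$$
\mathrm{Reg}_n(T)\ge c\,(1+\kappa)^{-C}\,T\qquad\text{whenever}\quad C\log(2+\kappa)\le T\le e^{1/(32\sigma^2)} .
$$

The proof is in Appendix E. It follows that $\lim_T\limsup_n\mathrm{Reg}_n(T)/T=0$ exactly when $K\sigma\to\infty$. Letting $K\to\infty$ is not enough. A few unlucky rewards push every $\theta>0$ below the cutoff, no component remains there, and the agent stops collecting the data that would correct it.

## 5 Related Works

The algorithm and its prior come from [4, 19]. Those papers bound the expected Bellman error under the variational distribution but do not identify that distribution. Transport-type bounds between mixtures are studied in [14], and approximation by Gaussian mixtures under the exact KL divergence in [11]. Phan et al. [15] construct approximate posteriors with small divergence error for which Thompson sampling has linear regret. Theorem 4.1 instead concerns the global optimum of a given objective, and it has a matching positive statement.

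The closest mathematical results come from optimal transport. If all $\Sigma_k=\sigma^2I$, minimizing (2) over $\chi^{(1)}$ first gives
$$
U_n=\min_\eta\Big\{\frac1{2\sigma^2}W_2^2\Big(\frac1K\sum_k\delta_{\mu_k},\eta\Big)+\mathrm{KL}(\eta\|\nu_n)\Big\},
$$
where $W_2$ is the Wasserstein distance and $\eta$ ranges over probability measures. This is a Moreau–Yosida envelope of relative entropy. Leclerc et al. [13] use such envelopes to discretize diffusions. For mean field games, Sarrazin [17] proves convergence of minimizers when the squared quantization error is negligible compared with the regularization parameter. The same sufficient scaling appears for mollified energies in [5]. Theorem 3.5(i) adapts this kind of result to our setting. To our knowledge, the necessity of the condition and the limits in (ii) and (iii) are new.

Bourne et al. [3] solve a planar unbalanced quantization problem in which the masses are chosen freely. They obtain hexagonal patterns and find that whole regions can be neglected, which is the closest precedent for (3). Our problem has equal masses and hence a different energy. We treat it in every dimension, on manifolds, and for a random discrete reference measure.

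Two of our tools are classical. The allocation problem in Lemma A.1 is the convex program of Eisenberg and Gale [6]. Freeing the number of particles and differentiating a pressure is standard in statistical mechanics [16], and related duality arguments give short-range limits for pair interactions [1, 2].

## 6 Explicit Limit Laws

This section computes the function $P_d$ in (3). The proofs are in Appendix B.

### 6.1 One- and Two-Parameter Task Families

Let $m_d(v)$ be the standard Gaussian mass of a centered interval of length $v$ if $d=1$, and of a centered regular hexagon of area $v$ if $d=2$.

**Proposition 6.1.** *For $d\le2$, $P_d(a)=\sup_{v>0}(a+\log m_d(v))/v$, and $P_d$ is differentiable. On $\{g>\tau\}$, Equation (3) reads $\rho=1/(\kappa v)$, where $v$ is the unique solution of*
$$
\frac{g(\theta)}{\tau}=\frac{1}{m_d(v)}\exp\Big(\frac{v\,m_d'(v)}{m_d(v)}\Big).
$$

For $d=1$ we have $m_1(v)=2\Phi(v/2)-1$, with $\Phi$ the normal distribution function. This gives the following rounded values.

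| $g/\tau$ | $\le1$ | 1.03 | 1.31 | 2.98 | 6.55 |
|---|---|---|---|---|---|
| $\kappa\rho$ | 0 | 1/6 | 1/4 | 1/2 | 1 |

The limit is nearly proportional to $g$ far above the cutoff and drops steeply to zero at the cutoff.

### 6.2 The Cutoff in Arbitrary Dimension

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and let $\Delta_d$ be the optimal sphere packing density.

**Proposition 6.2.** *For every $d$, $P_d(a)=0$ when $a\le0$, and*
$$
P_d(a)\sim\frac{\Delta_d}{\omega_d}\,\frac{a}{(2\log(1/a))^{d/2}}\qquad\text{as }a\downarrow0 .
$$
*Consequently, $\partial P_d(a)=\{0\}$ for $a\le0$ and $\partial P_d(a)\subset(0,\infty)$ for $a>0$.*

A formula for the critical posterior in dimension $d$ would therefore determine the sphere packing density in that dimension.

## 7 Discussion and Conclusions

Under the closed-form bound, the spatial bandwidth must be matched to the number of posterior components as well as to the number of sources. Consistency requires $\sigma\gg K^{-1/d}$. A smaller bandwidth removes the tails of the posterior and can stop exploration. When $K$ must stay small, Theorem 3.7 suggests estimating the exact KL term, for example by sampling.

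The results are asymptotic and concern global minimizers, not the trajectory of a stochastic optimizer. They make no claim about the experiments of [4], which use few sources and a lower bound on the posterior covariance. For $d\ge3$ we do not know whether $P_d$ is differentiable. This matters in (3) only when $g$ takes a positive constant value on a set of positive volume.

## Broader Impact

This work is theoretical. It shows that a transfer method can report far less uncertainty than its own model implies, which matters wherever that uncertainty guides decisions.

## Appendix A. The Closed-Form Bound as an Allocation Problem

Adding a constant to $\ell$ changes neither $q_n$ nor $g$, so we take $Z=1$. Define
$$
\phi_\sigma(x)=(2\pi\sigma^2)^{-d/2}e^{-|x|^2/2\sigma^2},\qquad D(\Sigma)=\tfrac12\big(\operatorname{tr}(\Sigma/\sigma^2)-\log\det(\Sigma/\sigma^2)-p\big).
$$
The normalization of $\phi_\sigma$ uses $d$ whatever the ambient dimension. This function is bounded by $\sigma^{-d}$ and is $\sigma^{-d-1}$-Lipschitz. We have $D\ge0$ and $D(\sigma^2I)=0$. An upper bound on $D$ keeps the eigenvalues of $\Sigma/\sigma^2$ away from $0$ and $\infty$.

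For a component $\xi=(\mu,\Sigma)$, let
$$
\Gamma(\xi,\theta)=\exp\big(-\mathbb E_{\mathcal N(\mu,\Sigma)}[\ell]-D(\Sigma)\big)\,\phi_\sigma(\theta-\mu).
$$
An *allocation* is a finite family of components $\xi_k$ and nonnegative measures $\eta_k$ with $\sum_k\eta_k\le\nu_n$. Its *utilities* are $u_k=\int\Gamma(\xi_k,\theta)\,\eta_k(d\theta)$.

**Lemma A.1 (Reduction).** *For given components $\xi_1,\dots,\xi_K$,*
$$
J_n=-\log\big(K(2\pi\sigma^2)^{d/2}\big)-\max_{(\eta_k)}\frac1K\sum_k\log u_k .
$$
*Among allocations of size $K$, the sum $\sum_k\log u_k$ attains its maximum $W_n$. Every optimal allocation satisfies $\max_ku_k\le4\min_ku_k$.*

*Proof.* The divergence between components in (2) is $d_{kj}=D(\Sigma_k)+|\mu_k-\theta_j|^2/2\sigma^2$. By the log-sum inequality, the minimum over $\chi^{(2)}$ equals
$$
-\frac1K\sum_k\log\Big(K\sum_j\chi^{(1)}_{kj}e^{-d_{kj}}\Big).
$$
Setting $\eta_k=\sum_j\chi^{(1)}_{kj}\delta_{\theta_j}$ gives the formula. Allowing unused mass does not change the maximum.

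For fixed $n$ the utilities are continuous and bounded, and $u_k\to0$ as $\xi_k$ leaves compact sets. Hence $\prod_ku_k$ attains a positive maximum. If $u_i>4u_k$, replace both $(\xi_i,\eta_i)$ and $(\xi_k,\eta_k)$ by $(\xi_i,\eta_i/2)$. This increases the product, because $u_i^2/4>u_iu_k$. ∎

**Lemma A.2 (Freezing the loss).** *For each bounded continuous $h$ on $\mathbb R^p$ there are $\epsilon_\sigma\to0$ such that, for all $\xi$ and all $\theta\in S$,*
$$
\big|e^{h(\mu)}\Gamma(\xi,\theta)-e^{h(\theta)-\ell(\theta)-D(\Sigma)}\phi_\sigma(\theta-\mu)\big|\le\epsilon_\sigma\,\phi_{2\sigma}(\theta-\mu).
$$

*Proof.* The left side divided by $\phi_{2\sigma}(\theta-\mu)$ equals
$$
2^d\,\big|e^{h(\mu)-\mathbb E_{\mathcal N(\mu,\Sigma)}[\ell]}-e^{h(\theta)-\ell(\theta)}\big|\;e^{-D(\Sigma)-3|\theta-\mu|^2/8\sigma^2}.
$$
The middle factor is bounded. Fix $R$. Where the last factor is below $e^{-R}$, the expression is $O(e^{-R})$. Elsewhere $|\mu-\theta|=O(\sigma)$ and $\|\Sigma\|=O(\sigma^2)$, so the middle factor tends to zero uniformly, by continuity and polynomial growth. Let $R\to\infty$. ∎

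For $\epsilon\in(0,1]$, partition $\mathbb R^p$ into a grid of cubes of diameter $\epsilon\sigma$. We call the cubes that meet $S$ the *$\epsilon$-cells*. Since finitely many bounded Lipschitz graphs cover $S$, there are $O(\sigma^{-d})$ cells for fixed $\epsilon$, and each cell $B$ has $\mathrm{vol}(B\cap S)=O(\sigma^d)$.

**Lemma A.3 (The sources at scale $\sigma$).** *With probability one, the following hold.*

*(a) For every rational $\epsilon\in(0,1]$, $\max_B|\nu_n(B)-\nu(B)|=o(\sigma^d)$ over the $\epsilon$-cells. In particular, $\sum_B|\nu_n(B)-\nu(B)|\to0$ and $\nu_n\to\nu$ weakly.*

*(b) There is a constant $C_0$, depending only on $f$ and $S$, such that for all large $n$, all $x$ and all $R\ge0$,*
$$
\phi_{2\sigma}*\nu_n(x)\le C_0,\qquad\int_{|\theta-x|\ge R\sigma}\phi_\sigma(\theta-x)\,\nu_n(d\theta)\le2^dC_0e^{-3R^2/8}.
$$

*(c) If $w\ge0$ is continuous and $x_n\to x$, then $\limsup\phi_\sigma*(w\nu_n)(x_n)\le w(x)f(x)$. Moreover, $\phi_\sigma*\nu_n\to f$ uniformly on $S$.*

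*Proof.* (a) Uniform continuity of $f$ in time gives $|\mathbb E\nu_n(B)-\nu(B)|=o(\sigma^d)$ uniformly in $B$. By Assumption 3.2, $\max_jc_j=O(1/(n\lambda))$, so $\operatorname{Var}\nu_n(B)=O(\sigma^d/(n\lambda))$. For each $\delta>0$, Bernstein's inequality gives a constant $c_\delta>0$ with
$$
\mathbb P\big(|\nu_n(B)-\mathbb E\nu_n(B)|>\delta\sigma^d\big)\le2e^{-c_\delta n\lambda\sigma^d}.
$$
There are $O(n)$ cells, so a union bound and the Borel–Cantelli lemma prove (a).

(b) By (a), every $1$-cell has $\nu_n$-mass $O(\sigma^d)$. Summing the Gaussian over the grid gives the first bound. The second follows from $\phi_\sigma(x)=2^de^{-3|x|^2/8\sigma^2}\phi_{2\sigma}(x)$. Both bounds also hold for $\nu$.

(c) By (b) and continuity, we may take $w=1$. We first replace $\nu_n$ by $\nu$. For fixed $R$ and $\epsilon$, boundedly many $\epsilon$-cells meet the ball of radius $R\sigma$ around $x_n$. Their total mass under $\nu_n+\nu$ is at most $C_R\sigma^d$, with $C_R$ independent of $\epsilon$. On each of them, $\phi_\sigma(\cdot-x_n)$ oscillates by at most $\epsilon\sigma^{-d}$. So (a) and (b) give
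$$
\limsup|\phi_\sigma*(\nu_n-\nu)(x_n)|\le C_R\,\epsilon+2^{d+1}C_0e^{-3R^2/8}.
$$
Let $\epsilon\to0$ and then $R\to\infty$.

If $x\notin S$, then $\phi_\sigma*\nu(x_n)\to0$. If $x\in S$, only a neighborhood of $x$ contributes. There, write $\Theta$ as a graph $F(y)=(y,\zeta(y))$ over its tangent space at $x$, with $\nabla\zeta(0)=0$. Let $y_n$ be the projection of $x_n$ and substitute $y=y_n+\sigma z$. The Jacobian of $F$ tends to $1$. Also $|F(y)-x_n|/\sigma\ge|z|$, with convergence to $|z|$ when $x_n\in S$. Dominated convergence gives the upper bound, and gives the limit $f(x)$ when $x_n\in S$. Compactness of $S$ makes this convergence uniform. ∎

All remaining arguments take place on the event of Lemma A.3, which does not depend on $\ell$ or $K$. Lemmas A.2 and A.3(b) give, uniformly over all allocations,
$$
u_k=O\big(e^{-D(\Sigma_k)}\big),\qquad u_k\le\phi_\sigma*(e^{-\ell}\nu_n)(\mu_k)+o(1). \tag{4}
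$$

**Lemma A.4 (Confinement).** *Suppose $\limsup K\sigma^d\le\kappa<\infty$. Then the means of $q_n$ stay bounded and $\max_k\|\Sigma_k\|=O(\sigma^2)$. Let $V$ be a nonempty open subset of $\Theta$ with $\inf_Vf>0$. There is a constant $C_V$, independent of $\ell$ and $\kappa$, such that every limit point $x$ of means of $q_n$ satisfies*
$$
g(x)\ge\frac{\inf_Vg}{C_V(1+\kappa)}. \tag{5}
$$
*If $\kappa=0$, then also $\liminf W_n/K\ge\log\max g$.*

*Proof.* Given $\delta\in(0,1)$, choose $R$ with $2^dC_0e^{-3R^2/8}\le\delta\inf_Vf$. For large $n$, the set $V$ contains $M\ge c_V(R\sigma)^{-d}$ points at mutual distance at least $2R\sigma$, where $c_V>0$. Place at most $\lceil K/M\rceil$ components of covariance $\sigma^2I$ at each point. Let them share equally the restriction of $\nu_n$ to the open ball of radius $R\sigma$ around that point. Lemma A.3(b,c) bounds each utility from below and gives
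$$
e^{W_n/K}\ge\frac{(1-\delta)\inf_Vg-o(1)}{\lceil K/M\rceil}. \tag{6}
$$

Take $\delta=1/2$. By Lemma A.1, every optimal utility is at least $e^{W_n/K}/4$. Hence $\liminf\min_ku_k$ is at least the right side of (5), for a suitable $C_V$. The first bound in (4) now gives $\max_kD(\Sigma_k)=O(1)$. The second gives $\max_k\operatorname{dist}(\mu_k,S)\to0$ and, by Lemma A.3(c), inequality (5).

If $\kappa=0$, then $\lceil K/M\rceil=1$ for large $n$. Apply (6) with $V=\{g>(1-\delta)\max g\}$ and let $\delta\to0$. ∎

## Appendix B. The Pressure and Proofs of Propositions 6.1 and 6.2

For a finite measure $\eta$ on a Euclidean space, define
$$
G_\sigma(\eta)=\sigma^d\sup\sum_i\log_+\int\phi_\sigma(\theta-x_i)\,\eta_i(d\theta),
$$
where $\log_+=\max(\log,0)$. The supremum is over finite families of points $x_i$ and nonnegative measures $\eta_i$ with $\sum_i\eta_i\le\eta$. Equivalently, $\eta_i=w_i\eta$ with $w_i\ge0$ and $\sum_iw_i\le1$. We write $\|\cdot\|$ for the total variation norm and $F_\#$ for the pushforward by $F$.

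**Lemma B.1 (Stability).**

*(a) $G_\sigma$ is monotone and superadditive, and $|G_\sigma(\eta)-G_\sigma(\eta')|\le\|\eta-\eta'\|$.*

*(b) If $F$ moves each point by at most $\epsilon\sigma$, then $|G_\sigma(F_\#\eta)-G_\sigma(\eta)|\le\epsilon\|\eta\|$.*

*(c) If $\eta^1,\dots,\eta^m$ have disjoint compact supports, then $G_\sigma(\sum_r\eta^r)=\sum_rG_\sigma(\eta^r)+o(1)$ as $\sigma\to0$.*

*(d) If $F$ is an $L$-Lipschitz map between Euclidean spaces, then $G_\sigma(F_\#\eta)\ge L^dG_{\sigma/L}(L^{-d}\eta)$.*

*Proof.* We use throughout that $\log_+$ is nondecreasing and $1$-Lipschitz.

(a) Superadditivity follows by joining families. For the other claims, use the same $x_i$ and $w_i$ for both measures. The absolute differences of the integrals sum to at most $\sigma^{-d}\|\eta-\eta'\|$.

(b) A family for $\eta$ pushes forward to a family for $F_\#\eta$. Conversely, $w_iF_\#\eta$ is the pushforward of $(w_i\circ F)\eta$. The Lipschitz bound on $\phi_\sigma$ gives the claim.

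(c) Let the supports be at least $2\delta$ apart. Each $x_i$ is closer than $\delta$ to at most one of them. Discard the parts of $\eta_i$ on the others. This lowers the normalized sum by at most $e^{-\delta^2/2\sigma^2}\sum_r\|\eta^r\|$. The reverse inequality is superadditivity.

(d) Push a family forward and use $\phi_\sigma(F\theta-Fx)\ge L^{-d}\phi_{\sigma/L}(\theta-x)$. ∎

The supremum in Definition 3.4 equals $H(L)=G_1(e^a\mathrm{Leb}|_{[0,L]^d})$, because negative terms can be dropped. By (a),
$$
H(L)\le e^aL^d,\qquad H(L)\ge\lfloor L/L'\rfloor^dH(L').
$$
Hence $H(L)/L^d$ converges to its supremum. Since $H(L)$ is a supremum of nondecreasing affine functions of $a$, the limit $P_d$ is convex and nondecreasing. Tilings by arbitrarily small cubes show that $P_d(a)/a\to\infty$ as $a\to\infty$.

Set $\Pi(z)=P_d(\log z)$ and $\Pi(0)=0$. By (a), $\Pi$ is $1$-Lipschitz on $[0,\infty)$.

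**Lemma B.2 (Local limit).** *For every continuous $w\ge0$, $G_\sigma(w\nu_n)\to\int\Pi(wf)\,d\mathrm{vol}$.*

*Proof.* *Step 1: flat measures.* For nonnegative $z\in L^1(\mathbb R^d)$, we claim that $G_\sigma(z\,\mathrm{Leb})\to\int\Pi(z)$. If $z$ is a multiple of the indicator of a cube, this is Definition 3.4 after rescaling. Lemma B.1(c) extends it to finite sums over disjoint closed cubes. Such sums are dense among nonnegative $L^1$ functions, and both sides are $1$-Lipschitz in $z$.

*Step 2: the measure $w\nu$.* Fix $L>1$. Partition $S$ into finitely many Borel sets, each lying on a graph $F(y)=(y,\zeta(y))$ in suitable orthonormal coordinates, with $F$ an $L$-Lipschitz map on $\mathbb R^d$. Local graphs extend to all of $\mathbb R^d$ by Kirszbraun's theorem. By inner regularity and Lemma B.1(a,c), we can treat separately the restriction $\eta$ of $w\nu$ to a compact subset $E$ of each piece.

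Let $z=(wf\mathbf 1_E)\circ F$, and let $\mathcal J\in[1,L^d]$ be the Jacobian of $F$. Then $\eta=F_\#(z\mathcal J\,\mathrm{Leb})$, and orthogonal projection maps $\eta$ back to $z\mathcal J\,\mathrm{Leb}$. Apply Lemma B.1(d) to both maps and use Step 1:
$$
\int\Pi(L^{-d}z)\le\liminf G_\sigma(\eta)\le\limsup G_\sigma(\eta)\le\int\Pi(L^dz).
$$
Both outer terms are within $(L^d-1)\|\eta\|$ of $\int\Pi(z)$. So is $\int_E\Pi(wf)\,d\mathrm{vol}=\int\Pi(z)\mathcal J$. Summing over the pieces and letting $L\downarrow1$ proves the claim with $\nu$ in place of $\nu_n$.

*Step 3: the sources.* Move both $w\nu_n$ and $w\nu$ to the centers of the $\epsilon$-cells. By Lemma A.3(a) and uniform continuity of $w$ on $S$, the resulting measures differ by $o(1)$ in total variation. Lemma B.1(a,b) gives $\limsup|G_\sigma(w\nu_n)-G_\sigma(w\nu)|=O(\epsilon)$. Let $\epsilon\to0$. ∎

In the next two proofs, $I_i\le1$ denotes the $i$th integral in Definition 3.4. We may assume that all $x_i$ lie in the cube, since projecting onto it does not decrease any $I_i$.

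*Proof of Proposition 6.2.* Each term is at most $a$, so $P_d(a)=0$ for $a\le0$. Let $0<a<\log2$ and keep only the terms with $I_i>e^{-a}$. Any two of them satisfy
$$
2e^{-a}<I_i+I_j\le\int_{\mathbb R^d}\max\{\phi(y-x_i),\phi(y-x_j)\}\,dy=2\Phi(|x_i-x_j|/2).
$$
So the balls of radius $r_a=\Phi^{-1}(e^{-a})$ around the points are disjoint. This gives $P_d(a)\le a\Delta_d/(\omega_dr_a^d)$, where $r_a\sim\sqrt{2\log(1/a)}$ as $a\downarrow0$.

Conversely, take an asymptotically densest packing of the cube by balls of radius $(1+\epsilon)r_a$, and let the $w_i$ be their indicators. Then $1-I_i=a^{(1+\epsilon)^2+o(1)}=o(a)$, so each term equals $a(1-o(1))$. Letting $\epsilon\to0$ proves the asymptotic formula.

In particular $P_d(a)=o(a)$, so $P_d'(0)=0$. For $a>0$, convexity shows that every subgradient is at least $P_d(a)/a>0$. ∎

*Proof of Proposition 6.1.* Write $m=m_d$. The derivative $m'(v)$ is the average of $\phi$ over the boundary of the interval or hexagon. Hence $m''<0$ and $(\log m)''<0$. For any $k$ points,
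$$
\int_{[0,L]^d}\max_i\phi(y-x_i)\,dy\le k\,m(L^d/k). \tag{7}
$$
For $d=1$, a Voronoi cell of length $v$ contributes at most $m(v)$, and concavity gives (7). For $d=2$ we use Fejes Tóth's theorem on sums of moments [7, 8]. It states that, for a convex polygon $\Omega$ with at most six sides, $k$ points $x_i$ and a nondecreasing function $\varphi$,
$$
\int_\Omega\min_i\varphi(|y-x_i|)\,dy\ge k\int_{X}\varphi(|y|)\,dy,
$$
where $X$ is the centered regular hexagon of area $|\Omega|/k$. Taking $\varphi(|y|)=\phi(0)-\phi(y)$ gives (7).

The sum $\sum_iI_i$ is at most the left side of (7). By concavity of the logarithm,
$$
\sum_{i\le k}(a+\log I_i)\le k\big(a+\log m(L^d/k)\big).
$$
Thus $P_d(a)\le\sup_v(a+\log m(v))/v$. Tilings by intervals or hexagons give the reverse inequality.

Let $A(v)=vm'(v)/m(v)-\log m(v)$. Then $A'=v(\log m)''<0$, $A(0+)=\infty$ and $A(\infty)=0$. The derivative of $(a+\log m(v))/v$ is $(A(v)-a)/v^2$. So for $a>0$ the unique maximizer solves $A(v)=a$, and differentiation gives $P_d'(a)=1/v$. Setting $a=\log(g/\tau)$ yields the stated equation. Differentiability at $a\le0$ follows from Proposition 6.2. ∎

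## Appendix C. Proof of Theorem 3.5

Every subsequence has a further subsequence in one of the three regimes. Tightness therefore follows from part (i) and Lemma A.4. In (ii) and (iii), Lemma A.4 also shows that $q_n$ has the same limit points as $\frac1K\sum_k\delta_{\mu_k}$.

**Part (i).** Fix $\epsilon$, and let $M=O(\sigma^{-d})=o(K)$ be the number of $\epsilon$-cells. Put $s_B=\int_Be^{-\ell}d\nu_n$ and $s=\sum_Bs_B$, so that $s\to1$. Choose integers $0\le K_B\le(K+M)s_B/s$ with sum $K$. This is possible because the integer parts of the upper bounds sum to at least $K$.

Place $K_B$ components of covariance $\sigma^2I$ at the center of $B$, and let them share $\nu_n|_B$ equally. By Lemma A.2, uniformly over these components,
$$
(2\pi\sigma^2)^{d/2}u_k\ge\big(e^{-\epsilon^2/2}-o(1)\big)\frac{s_B}{K_B}\ge\frac{e^{-\epsilon^2/2}-o(1)}{K+M}.
$$
Lemma A.1 gives $\limsup\min J_n\le\epsilon^2/2$ for every $\epsilon$. Since $\hat p_n\to\nu$ weakly and $e^{-\ell}$ is bounded and continuous, $\hat Z_n\to1$ and $\hat g_n\to g\,\mathrm{vol}$ weakly. By (1) and (2),
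$$
\limsup\mathrm{KL}(q_n\|\hat g_n)\le\limsup\big(\min J_n+\log\hat Z_n\big)\le0 .
$$
Pinsker's inequality gives the weak convergence of $q_n$.

**Part (ii).** *Step 1: allocations of free size.* For bounded continuous $h$, define
$$
\Lambda_n(h)=\sigma^d\sup\sum_k\big(h(\mu_k)+\log u_k\big),\qquad\Lambda(h)=\int\Pi(e^hg)\,d\mathrm{vol},
$$
where the supremum is over allocations of all sizes. Negative terms can be dropped, so each term may be replaced by $\log_+(e^{h(\mu_k)}u_k)$.

Now replace $e^{h(\mu)}\Gamma$ by its approximation from Lemma A.2. The absolute errors in the arguments of $\log_+$ sum to at most $\epsilon_\sigma\sigma^{-d}$, so the normalized sum changes by at most $\epsilon_\sigma$. After this replacement, $\Sigma_k=\sigma^2I$ is optimal and the supremum equals $G_\sigma(e^{h-\ell}\nu_n)$. By Lemma B.2,
$$
\Lambda_n(h)\to\Lambda(h). \tag{8}
$$
On constants, the convex function $a\mapsto\Lambda(a)-\kappa a$ tends to infinity in both directions, because $P_d$ is nonnegative and superlinear. Fix a minimizer $a$ and set $\tau=e^{-a}$.

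*Step 2: allocations of size $K$.* We claim that
$$
\liminf\sigma^dW_n\ge\Lambda(a)-\kappa a. \tag{9}
$$
For distinct $x,y\in\{g>0\}$, the vectors $b\in\mathbb R^p$ satisfying
$$
\log g(x)+\langle b,x\rangle=\log g(y)+\langle b,y\rangle
$$
form a hyperplane. By Fubini's theorem, for almost every $b$ the set of such pairs is null, so all level sets of $\log g+\langle b,\cdot\rangle$ in $\{g>0\}$ are null. Given $\epsilon>0$, we can therefore choose a continuous $h$ with $|h|\le\epsilon$ such that $h+\log g$ has null level sets in $\{g>0\}$.

The convex function $P_d$ is differentiable outside a countable set. Hence $s\mapsto\Lambda(h+s)$ is differentiable, by dominated convergence. Let $s$ minimize $\Lambda(h+s)-\kappa s$, so that the derivative of $\Lambda(h+\cdot)$ at $s$ is $\kappa$.

Take allocations that attain $\Lambda_n(h+s)$ up to $o(1)$ and have only nonnegative terms. Let $K'$ be their size. Using them as competitors for $\Lambda_n(h+s\pm\delta)$ and applying (8) gives
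$$
\limsup(\pm\delta K'\sigma^d)\le\Lambda(h+s\pm\delta)-\Lambda(h+s).
$$
Letting $\delta\downarrow0$ shows that $K'\sigma^d\to\kappa$, so $|K-K'|=o(\sigma^{-d})$.

If $K'>K$, delete $K'-K$ components. Each deletion costs $O(1)$, by (4). If $K'<K$, split $K-K'$ distinct components into two copies with half the measure each. Each split replaces a term $t\ge0$ by $2(t-\log2)$ and costs at most $2\log2$. In both cases we obtain an allocation of size $K$, and
$$
\liminf\sigma^dW_n\ge\Lambda(h+s)-\kappa(s+\epsilon)\ge\Lambda(s-\epsilon)-\kappa(s-\epsilon)-2\kappa\epsilon .
$$
The last expression is at least $\Lambda(a)-\kappa a-2\kappa\epsilon$, which proves (9).

*Step 3: the limit.* Let $\varrho$ be a weak limit point of $(q_n)$. For every bounded continuous $h$, the optimal allocation of size $K$ satisfies
$$
\sigma^dW_n+\sigma^d\sum_k\big(a+h(\mu_k)\big)\le\Lambda_n(a+h).
$$
By (8) and (9),
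$$
\kappa\int h\,d\varrho\le\Lambda(a+h)-\Lambda(a).
$$
Apply this to $\pm\delta h$ with $h\ge0$, divide by $\delta$, and let $\delta\downarrow0$. The difference quotients are dominated by a multiple of $g$, because $\Pi$ is Lipschitz. Writing $P_{d,\pm}'$ for the one-sided derivatives, we obtain
$$
\int h\,P_{d,-}'(a+\log g)\,d\mathrm{vol}\le\kappa\int h\,d\varrho\le\int h\,P_{d,+}'(a+\log g)\,d\mathrm{vol}.
$$
Since $h\ge0$ is arbitrary, $\varrho$ has a density satisfying (3). Proposition 6.2 identifies its zero set. The subdifferential in (3) is a singleton almost everywhere if $d\le2$, by Proposition 6.1, or if the positive level sets of $g$ are null. In these cases there is only one limit point.

**Part (iii).** Let $N\subset\mathbb R^p$ be an open neighborhood of the maximizers of $g$. Choose $\delta\in(0,1)$ with $g\le(1-\delta)\max g$ outside $N$. By (4), Lemma A.3(c) and boundedness of the means, uniformly in $k$,
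$$
u_k\le\max g+o(1),\qquad\text{and}\qquad u_k\le(1-\delta)\max g+o(1)\ \text{ if }\mu_k\notin N .
$$
If $\alpha_n$ is the fraction of means outside $N$, then
$$
W_n/K\le\log\max g+\alpha_n\log(1-\delta)+o(1).
$$
The last statement of Lemma A.4 forces $\alpha_n\to0$. Since $N$ is arbitrary, the claim follows. ∎

## Appendix D. Proof of Theorem 3.7

Since $d=p$, we have $\hat p_n=\phi_\sigma*\nu_n$. Fix $0<\epsilon<\max g$, and let $r$ be the probability density proportional to $(g-\epsilon)_+$. Choose a compact neighborhood $E$ of its support on which $f$ is positive. By the hypothesis on $K$, we can choose $s=s_n$ with
$$
s^2\log(1/\sigma)\to0,\qquad Ks^p\to\infty .
$$
Draw $\mu_1,\dots,\mu_K$ independently from $r$. Set $q=\frac1K\sum_k\mathcal N(\mu_k,s^2I)$ and $\bar q=\mathbb Eq=\phi_s*r$, where expectations are over the means only. We bound the three parts of $\mathbb E\mathcal L_n(q)$.

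For the entropy, symmetry and Jensen's inequality conditional on $\mu_1$ give
$$
\mathbb E\int q\log q=\mathbb E\int\phi_s(x-\mu_1)\log q(x)\,dx\le\int\bar q\log\Big(\bar q+\frac1{Ks^p}\Big).
$$
Since $\bar q\to r$ uniformly and in $L^1$, the upper limit is at most $\int r\log(r+\delta)$ for every $\delta>0$. It is therefore at most $\int r\log r$.

For the prior term, Lemma A.3(c) gives $\log\hat p_n\to\log f$ uniformly on $E$. Everywhere, $-\log\hat p_n(x)\le C(1+|x|^2)/\sigma^2$, because the sources are bounded. Gaussian tails give constants $c,C'>0$ with
$$
\int_{E^c}(1+|x|^2)\,\bar q(x)\,dx\le C'e^{-c/s^2}=o(\sigma^2).
$$
Hence $\limsup\big(-\int\bar q\log\hat p_n\big)\le-\int r\log f$.

For the loss, Assumption 3.3 gives $\int\ell\,\bar q\to\int\ell\,r$. Altogether,
$$
\limsup_n\inf_q\mathcal L_n(q)\le\int r\log\frac rg\le-\log\int(g-\epsilon)_+ .
$$
Let $\epsilon\to0$, and use (1) together with $\hat Z_n\to1$. ∎

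## Appendix E. Proof of Theorem 4.1

**Part (i).** Only finitely many histories occur in $T$ episodes. For each of them, Theorem 3.5(i) gives $q_n((0,\infty))\to\int_0^1g$. Hence $\mathrm{Reg}_n(T)\to\mathrm{Reg}_\infty(T)$.

Now consider the agent that samples from $g$. Its probability of playing action $1$ is positive and does not change while it plays action $0$. So it plays action $1$ infinitely often, and the mean $\bar Y_m$ of the first $m$ rewards tends to $\theta^*$ almost surely. Since $f(\theta^*)>0$, the posterior
$$
g(\theta)\propto f(\theta)e^{-m(\theta-\bar Y_m)^2/\psi}
$$
concentrates at $\theta^*$, which is nonzero almost surely. The conditional probability of a wrong action therefore tends to zero. Dominated convergence and averaging over episodes give $\mathrm{Reg}_\infty(T)=o(T)$.

**Part (ii).** Consider the history in which action $1$ has been played $m$ times and has always paid $-1$. Then $g(\theta)\propto f(\theta)e^{-m(1+\theta)^2/\psi}$. With $V=(-3/4,-1/2)$,
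$$
\frac{\sup_{\theta\ge-1/4}g(\theta)}{\inf_Vg}\le\frac{\max f}{\inf_Vf}\,e^{-5m/(16\psi)} .
$$
Take $m=\lceil C_1\log(2+\kappa)\rceil$, where $C_1$ depends only on $f$ and $\psi$ and makes the right side smaller than $1/(C_V(1+\kappa))$. By Lemma A.4, for all large $n$, every minimizer for this history has all its means below $-1/4$.

By Lemma A.1, each variance minimizes $m\Sigma/\psi+D(\Sigma)$. It thus equals $(\sigma^{-2}+2m/\psi)^{-1}\le\sigma^2$. So at this history the agent plays action $1$ with probability at most $\frac12e^{-1/(32\sigma^2)}$ per episode.

Generate the rewards of action $1$ in advance. Let $\mathcal E$ be the event that $\theta^*\in(1/4,1/2)$ and the first $m$ rewards all equal $-1$. Then
$$
\mathbb P(\mathcal E)\ge4^{-m}\,\nu\big((1/4,1/2)\big).
$$
On $\mathcal E$, an $(m+1)$th play of action $1$ can only be made from the history above. For $T\le e^{1/(32\sigma^2)}$, a union bound shows that this happens with conditional probability at most $1/2$. Otherwise the agent plays action $0$ at least $T-m$ times and loses at least $1/4$ in expectation each time. For $T\ge2m$ we conclude that
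$$
\mathrm{Reg}_n(T)\ge\frac1{16}\,4^{-m}\,\nu\big((1/4,1/2)\big)\,T,
$$
which is the stated bound. ∎
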